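# Lipschitz-Regularized α-Divergences Learn Every Target Distribution at the Optimal Speed from Approximate Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the generative particle algorithm of a Lipschitz-regularized $\alpha$-divergence, run with a small Gaussian noise, learns every probability measure $Q$ on $\mathbb R^d$. The target needs no density, moment, connected support or functional inequality. The discriminators only need to be nearly optimal in objective value. Accuracy $\delta$ in a bounded Lipschitz metric is reached in $\tilde O(d^2R/\delta^4)$ steps, where $R$ is a quantile radius of the data. We also determine the learning curve. Up to explicit remainders, the error at time $t$ is the tail probability $Q(|y|>Lt)$, which is the smallest error allowed by the Lipschitz constant $L$. Finally, we show that the order $\alpha$ must grow like $\delta^{-1}\log(LR/\delta)$, that this growth suffices, and that the guarantee fails without noise.

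## 1 Introduction

An adversarial generative model alternates between two operations. It trains a discriminator that compares the generated distribution $P$ with the target $Q$, and it moves the generated samples along the gradient of that discriminator. The Lipschitz-regularized $\alpha$-divergence [3, 10],

$$
D_\alpha^L(P\|Q)=\sup_{\gamma\in \mathrm{Lip}_L(\mathbb R^d)}\big\{\mathbb E_P[\gamma]-\mathbb E_Q[f_\alpha^*(\gamma)]\big\},\tag{1}
$$

is a natural objective when little is known about $Q$. Chen, Gu, Katsoulakis, Rey-Bellet and Zhu [5] showed that it is finite and has a variational derivative for every $Q$, provided that $P$ has a first moment. Their experiments suggest that it can learn heavy-tailed, low-dimensional and fractal targets. They left open whether the dynamics converges and how $\alpha$ should be chosen.

A convergence proof faces three difficulties. The objective is neither smooth nor convex in the particle positions. A general target satisfies no Poincaré or logarithmic Sobolev inequality. Training also controls only the *value* of the objective in (1), whereas the particles use the *gradient* of the discriminator, which may be wrong exactly where they are.

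We study the generative particle algorithm (GPA) of [13] with step size $h$ and noise level $\beta$:

$$
X_{k+1}=X_k-h\nabla\gamma_k(X_k)+\sqrt{2\beta h}\,\xi_k,\qquad X_k\sim P_k .\tag{2}
$$

Here the $\xi_k$ are independent standard Gaussian vectors, and $\gamma_k$ is any $L$-Lipschitz function that nearly attains the supremum in (1) for $(P_k,Q)$. We obtain the following results.

- **Convergence for every target.** Theorem 4.1 is a nonasymptotic error bound with universal constants, in which $Q$ appears only through its radial tail function. The number of steps and the required discriminator accuracy are polynomial in the dimension (Corollary 4.4).
- **The exact learning curve.** Particles of speed $L$ that start near the origin cannot reach the mass beyond radius $Lt$ by time $t$. Theorem 4.5 shows that this is the only obstruction: the error at time $t$ is $Q(|y|>Lt)$ up to remainders, with leading constant one.
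- **Selection of $\alpha$.** The order $\alpha$ contributes an error of about $\log(\alpha LR)/\alpha$, and this error can persist for an exponentially long time (Proposition 5.1). This determines the smallest admissible order up to a constant factor.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the convergence theorems, Section 5 the lower bounds, and Section 6 a discussion. The longer proofs are in the appendices.

## 2 Related work

**Lipschitz-regularized divergences.** These divergences were introduced in [3, 10], and their gradient flows and particle algorithms in [13]. The papers [5, 13] give a dissipation identity for sufficiently smooth solutions with exact discriminators, but they do not prove convergence. The recent paper [12] adds a tail penalty to the flow to improve the learning of extreme events.

**Generation by discriminator gradients.** Related algorithms appear in [15, 18], and with added noise in [16]. The closest convergence result we know is that of Milne, Bilocq and Nachman [17] for the Wasserstein-1 metric. It assumes compact support and exact Kantorovich potentials, and it applies only while every particle is more than one step away from its destination. We need none of these conditions.

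**Diffusion models and mean-field Langevin dynamics.** For diffusion models, a small excess risk in score matching yields a sampler with polynomially many steps [2, 4]. Our theorem is the corresponding statement for the discriminators in (1). We do not claim better exponents than diffusion models have. Scheme (2) is also a mean-field Langevin algorithm. The general theory of such dynamics [6, 7] uses a regular, exactly known first variation, and its constants can be exponential in $1/\beta$.

**Techniques.** We use the Wasserstein analysis of Langevin steps due to Durmus, Majewski and Miasojedow [11]. Comparing the iterates with a nearby better point is borrowed from weakly convex optimization [8]. Lemma B.1(c) is a commutator estimate in the spirit of DiPerna and Lions [9]. The star-shaped cells in Lemma B.3 are classical in semi-discrete transport; see [14].

## 3 Background

Let $f_\alpha(s)=\frac{s^\alpha-1}{\alpha(\alpha-1)}$ for $\alpha>1$, let $f_1(s)=s\log s$, and let $f_\alpha^*(y)=\sup_{s\ge0}\{sy-f_\alpha(s)\}$. Set $D_\alpha(\eta\|Q)=\int f_\alpha(d\eta/dQ)\,dQ$ if $\eta\ll Q$, and $+\infty$ otherwise. We write $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with a finite $p$-th moment and $W_p$ for the Wasserstein metrics. The letter $C$ denotes universal constants.

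For $P\in\mathcal P_1$ we abbreviate

$$
J(\gamma;P)=\mathbb E_P[\gamma]-\mathbb E_Q[f_\alpha^*(\gamma)],\qquad F(P)=D_\alpha^L(P\|Q).
$$

For every $Q$, the divergence has the primal form

$$
F(P)=\min_{\eta\in\mathcal P_1}\big\{D_\alpha(\eta\|Q)+L\,W_1(P,\eta)\big\}.\tag{3}
$$

This duality is proved in [3] for bounded Lipschitz test functions. By Fenchel's inequality, unbounded ones do not increase the supremum. The right side is finite, as one sees by conditioning $Q$ on a large ball. The minimum is attained because sublevel sets are tight and both terms are weakly lower semicontinuous. We call a minimizer an *intermediate measure* of $P$. By (3), $F$ is $L$-Lipschitz with respect to $W_1$.

Since $Q$ may be singular and may have no moments, we measure errors at a resolution $r>0$ by

$$
\mathsf d_r(P,Q)=\inf_{X\sim P,\;Y\sim Q}\mathbb E\min\{|X-Y|/r,\,1\}.
$$

This metric is convex in each argument and metrizes weak convergence. For $r=1$ it is equivalent to the bounded Lipschitz metric, with universal constants. Moreover,

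$$
\mathsf d_r\le\min\{\mathrm{TV},\,W_1/r\}.\tag{4}
$$

In (2) we set $\nabla\gamma_k=0$ wherever $\gamma_k$ is not differentiable. We run $K$ steps and put $T=Kh$. The *excess risks* of the discriminators are

$$
\varepsilon_k=F(P_k)-J(\gamma_k;P_k)\ge0,\qquad \bar\varepsilon=\frac1K\sum_{k=0}^{K-1}\varepsilon_k .
$$

Let $m^2=\mathbb E|X_0|^2$ and $\Xi_k=X_0+\sqrt{2\beta h}\sum_{j<k}\xi_j$. The drift is bounded by $L$, so for $k\le K$,

$$
|X_k|\le Lkh+|\Xi_k|,\qquad \mathbb E|\Xi_k|^2\le\rho^2:=m^2+2\beta dT.\tag{5}
$$

## 4 Convergence for arbitrary targets

### 4.1 An error bound with no assumptions on $Q$

**Assumption 1.** $Q$ is any probability measure on $\mathbb R^d$, and $P_0\in\mathcal P_2$. The parameters satisfy $\alpha\ge1$ and $L,h,\beta>0$. The discriminators $\gamma_0,\dots,\gamma_{K-1}$ are any functions in $\mathrm{Lip}_L(\mathbb R^d)$.

Write $\overline Q(s)=Q(|y|>s)$ for the radial tail function. Its time average is

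$$
\mathcal T_Q=\frac1T\int_0^T\overline Q(Lt)\,dt=\mathbb E_Q\min\Big\{\frac{|Y|}{LT},1\Big\}.
$$

The order $\alpha$ enters through

$$
b_\alpha(s)=\frac{\log(1+(\alpha-1)s)}{\alpha-1},\quad b_1(s)=s,\qquad
B_\alpha=\inf_{R\ge LT}\big\{\overline Q(R)+b_\alpha(LR)\big\}.
$$

For every $Q$, we have $\mathcal T_Q\to0$ as $T\to\infty$, and $B_\alpha\downarrow0$ as $\alpha\to\infty$. For $r>0$ and $\lambda\in(0,1]$, the remaining errors are collected in

$$
\mathcal R=\frac{m}{LT}+\frac{\beta d}{Lr}+\sqrt{\frac{\beta d\log(2K)}{L^2T}}+\frac1\lambda\sqrt{\frac{\sqrt d\,\bar\varepsilon+2dL^2h}{\beta}} .
$$

**Theorem 4.1 (Convergence for every target).** *Under Assumption 1, for all $r>0$ and $\lambda\in(0,1]$,*

$$
\frac1K\sum_{k=1}^K\mathsf d_r(P_k,Q)\le(1+\lambda)\,\mathcal T_Q+C\,(B_\alpha+\mathcal R).\tag{6}
$$

The proof has two ingredients. The first says that the divergence decreases whenever $P_k$ is far from its intermediate measure, even if the errors in the discriminators are adversarial. It is proved in Appendix C.

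**Proposition 4.2 (Dissipation with approximate discriminators).** *Suppose that Assumption 1 holds and $\mathcal R\le1/8$. Let $\eta_k$ be an intermediate measure of $P_k$. There is a number $c\in[\frac14,1+\lambda]$ such that*

$$
\frac1K\sum_{k=1}^K\mathsf d_r(P_k,\eta_k)\le c\,\frac{F(P_0)-F(P_K)}{L^2T}+C\mathcal R.\tag{7}
$$

The second ingredient says that, for large $\alpha$, intermediate measures are close to the target. It takes the place of a functional inequality for $Q$.

**Lemma 4.3.** *Let $\eta$ be an intermediate measure of $P\in\mathcal P_1$. For every $R>0$,*

$$
\mathrm{TV}(\eta,Q)\le\max\big\{\overline Q(R),\;b_\alpha\big(L(R+\mathbb E_P|X|)\big)\big\}.
$$

*Proof.* Let $u=d\eta/dQ$. If $u\ge1$ holds $Q$-a.e. on $\{|y|\le R\}$, then $\mathrm{TV}(\eta,Q)=\int(1-u)_+\,dQ\le\overline Q(R)$. Otherwise, choose $A\subset\{|y|\le R\}$ with $Q(A)>0$ and $\sup_Au<1$.

Let $\pi$ be a $W_1$-optimal coupling of $P$ and $\eta$. For $M>1$, set

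$$
E=\big\{(x,y):\ 1<u(y)\le M,\ \ f_\alpha'(u(y))-f_\alpha'(1)>L(|x|+R)\big\}.
$$

Remove the measure $t\mathbf 1_E\pi$ from $\pi$, and send the same starting points to destinations drawn from $Q(\cdot\,|A)$. For small $t>0$, the new density of the second marginal is still at most one on $A$. Hence the cost in (3), evaluated on this coupling, changes by at most

$$
t\int_E\big[f_\alpha'(1)-f_\alpha'(u(y))+L(|x|+R)\big]\,d\pi+o(t).
$$

The integrand is negative on $E$, so minimality forces $\pi(E)=0$. Letting $M\to\infty$ gives $\log u(y)\le b_\alpha(L(|x|+R))$ for $\pi$-a.e. $(x,y)$. Finally,

$$
\mathrm{TV}(\eta,Q)=\int(1-1/u)_+\,d\eta\le\int(\log u)_+\,d\eta,
$$

and Jensen's inequality for the concave function $b_\alpha$ concludes the proof. ∎

*Proof of Theorem 4.1.* Since $\mathsf d_r\le1$, we may assume $\mathcal R\le1/8$. Then (5) gives $\mathbb E|X_k|\le3LT$. Lemma 4.3 and the inequality $b_\alpha(4s)\le4b_\alpha(s)$ yield

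$$
\mathrm{TV}(\eta_k,Q)\le4B_\alpha\qquad(1\le k\le K).\tag{8}
$$

Let $(X,Y)$ be a $W_1$-optimal coupling of $P_K$ and $\eta_K$. Using $\eta_K$ as a competitor in (3) for $P_0$, we find

$$
F(P_0)-F(P_K)\le Lm+L\,\mathbb E\big[|Y|-|X-Y|\big].
$$

By considering the cases $|Y|\le LT$ and $|Y|>LT$, we see that

$$
|Y|-|X-Y|\le\min\{|Y|,LT\}+(|X|-LT)_+-|X-Y|\,\mathbf 1_{|Y|\le LT}.
$$

Put $\mathcal A=(LT)^{-1}\,\mathbb E\big[|X-Y|\,\mathbf 1_{|Y|\le LT}\big]$. From (5) and (8),

$$
\frac{F(P_0)-F(P_K)}{L^2T}\le\mathcal T_Q+4B_\alpha+\frac{m+\rho}{LT}-\mathcal A .
$$

Here $(m+\rho)/(LT)\le C\mathcal R$. Combining this with (7), (8) and (4) gives

$$
\frac1K\sum_{k=1}^K\mathsf d_r(P_k,Q)+\frac{\mathcal A}4\le(1+\lambda)\mathcal T_Q+C(B_\alpha+\mathcal R),\tag{9}
$$

which implies (6). ∎

**Corollary 4.4 (Polynomial complexity).** *Let $r>0$ and $\delta\in(0,\frac12]$. Let $R\ge\max\{m,\,r\log(2d/\delta)\}$ satisfy $\overline Q(R)\le\delta$. Choose*

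$$
\beta=\frac{\delta Lr}{d},\qquad h=\frac{\delta^3r}{Ld^2},\qquad K=\Big\lceil\frac{d^2R}{r\delta^4}\Big\rceil,\qquad \alpha\ge1+\frac1\delta\log\Big(e+\frac{LR}{\delta^2}\Big).
$$

*Suppose that $\bar\varepsilon\le\delta^3Lr\,d^{-3/2}$. If (2) is stopped at an independent uniform step in $\{1,\dots,K\}$, then the law $\bar P$ of the output satisfies $\mathsf d_r(\bar P,Q)\le C\delta$.*

*Proof.* Take $\lambda=1$. We have $R/\delta\le LT\le2R/\delta$, so $\mathcal T_Q\le2\delta$. Also $\log(2K)\le5R/r$, so every term of $\mathcal R$ is at most $C\delta$. Put $\Lambda=\log(e+LR/\delta^2)$. Since $b_\alpha$ decreases with $\alpha$,

$$
b_\alpha(L^2T)\le\frac\delta\Lambda\log\Big(1+\frac{2\Lambda LR}{\delta^2}\Big)\le2\delta .
$$

Thus $B_\alpha\le3\delta$. Apply (6) and the convexity of $\mathsf d_r$. ∎

*Remark 1 (Wasserstein critics).* If $Q\in\mathcal P_1$, the proofs also apply to $F=LW_1(\cdot,Q)$ and $J(\gamma;P)=\mathbb E_P[\gamma]-\mathbb E_Q[\gamma]$. In that case $\eta_k=Q$, and the term $B_\alpha$ disappears.

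*Remark 2 (Finite samples).* Suppose that $\gamma_k$ is trained to accuracy $\hat\varepsilon_k$ on an empirical target $Q_n$ and on the empirical measure $P_k^N$ of $N$ generated particles. Condition on the training, and let $P_k$ be the law of a fresh particle. Theorem 4.1 then applies to the target $Q_n$, with $\varepsilon_k\le\hat\varepsilon_k+2LW_1(P_k^N,P_k)$. Passing from $Q_n$ to $Q$ costs $\mathsf d_r(Q_n,Q)$, which tends to zero almost surely for every $Q$.

### 4.2 The learning curve is the tail function of the target

The leading term of (6) is optimal for each individual target. To state this, put

$$
z=\Big(\frac{\rho}{LT}\Big)^{2/3},\qquad \mathcal S=\frac1K+\frac r{LT}+2z,\qquad \mathcal E=\lambda\mathcal T_Q+B_\alpha+\mathcal R+\mathcal S .
$$

**Theorem 4.5 (Exact learning curve).** *Under Assumption 1, the following statements hold.*

*(i) Even if $-\nabla\gamma_k$ in (2) is replaced by an arbitrary drift bounded by $L$,*

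$$
\frac1K\sum_{k=1}^K\mathsf d_r(P_k,Q)\ge\mathcal T_Q-\mathcal S.
$$

*(ii) The iterates of (2) satisfy*

$$
\frac1K\sum_{k=1}^K\big|\mathsf d_r(P_k,Q)-\overline Q(Lkh)\big|\le C\mathcal E .
$$

*(iii) At every resolution $r'\in(0,LT]$, the last iterate satisfies*

$$
\mathsf d_{r'}(P_K,Q)\le\overline Q(LT)+C\,\frac{LT}{r'}\,\mathcal E .
$$

*Proof.* By (5) and Chebyshev's inequality, $|X_k|\le Lkh+zLT$ except with probability at most $z$. Therefore

$$
\mathsf d_r(P_k,Q)\ge q_k:=\overline Q(Lkh+r+zLT)-z .
$$

Since $\overline Q$ is nonincreasing and takes values in $[0,1]$,

$$
\mathcal T_Q-\mathcal S\le\frac1K\sum_{k=1}^Kq_k\le\frac1K\sum_{k=1}^K\overline Q(Lkh)\le\mathcal T_Q .
$$

This proves (i).

Both $\mathsf d_r(P_k,Q)$ and $\overline Q(Lkh)$ are at least $q_k$. By (6) and the last display, each exceeds $q_k$ by at most $C\mathcal E$ on average. This proves (ii).

For (iii) we may assume $\mathcal R\le1/8$. Subtracting (i) from (9) gives $\mathcal A\le C\mathcal E$. The coupling that defines $\mathcal A$ shows that

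$$
\mathsf d_{r'}(P_K,\eta_K)\le\eta_K(|y|>LT)+LT\mathcal A/r'.
$$

Now use (8) twice. ∎

*Remark 3.* At any horizon $T$, the quantity $\mathcal E$ can be made small at polynomial cost. For instance, start all particles at the origin and take $\lambda=\delta$ and $r=\delta LT$. Choose

$$
\frac K{\log(2K)}\ge\frac{d^2}{\delta^7},\qquad \beta=\frac{\delta^3L^2T}{d\log(2K)},\qquad\bar\varepsilon\le\frac{\delta^4\beta}{\sqrt d},
$$

and choose $\alpha$ so that $B_\alpha\le\delta$. Then $\mathcal E\le C\delta$. In particular, (iii) gives a polynomial guarantee without random stopping.

*Example 1.* The planar Student-t target with one degree of freedom, used in [5], has no first moment. Its learning curve is $\overline Q(Lt)=(1+L^2t^2)^{-1/2}$. Every target with the same radial law has the same curve, including singular and multimodal targets in higher dimensions.

## 5 Selection of α and the role of the noise

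The results of this section are proved in Appendix D. The first shows that the dependence on $\alpha$ in Theorem 4.1 is a property of the algorithm itself.

**Proposition 5.1 (Small orders stall).** *Let $d=1$, $R\ge r$ and $L^2h\le\beta$. Put $t=\frac13\min\{1,b_\alpha(LR)\}$ and $p=10Ke^{-LR/(2\beta)}$, and let*

$$
Q=\tfrac12\delta_{-R}+\tfrac12\delta_R,\qquad P_0=\tfrac{1-t}2\,\delta_{-R}+\tfrac{1+t}2\,\delta_R .
$$

*There are $L$-Lipschitz discriminators such that, for all $k\le K$,*

$$
\varepsilon_k\le2L\big(LT+\sqrt{2\beta T}\big)\sqrt p\qquad\text{and}\qquad\mathsf d_r(P_k,Q)\ge t/2-p .
$$

Take the values of $\beta,h,K$ from Corollary 4.4. Then $p=10Ke^{-R/(2r\delta)}$. For $\delta$ below a universal constant, $p\le\delta$ and the hypothesis on $\bar\varepsilon$ holds. An error of at most $C\delta$ therefore forces $b_\alpha(LR)=O(\delta)$. When $LR\ge1$, this requires $\alpha-1$ to be at least a constant multiple of $\delta^{-1}\log(LR/\delta)$. Comparing with Corollary 4.4, the smallest order that works for all admissible pairs $(P_0,Q)$ is

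$$
\alpha\asymp\frac1\delta\log\frac{LR}{\delta}.
$$

In particular, when $L$ is fixed, no fixed order gives this guarantee at all accuracies. One can keep $\alpha$ fixed by decreasing $L$ instead. Since $b_\alpha(s)\le s$, Corollary 4.4 holds for every $\alpha\ge1$ when $L\le\delta^2/R$.

The second result shows that, without noise, the error need not be small even when both $h$ and $\bar\varepsilon$ tend to zero.

**Proposition 5.2 (Failure without noise).** *Let $\beta=0$, $Q=\delta_0$ and $P_0\in\mathcal P_1$. For all $\alpha,L,h,r$, there are $L$-Lipschitz discriminators such that $\varepsilon_k\le2L^2h$ and $\mathsf d_r(P_k,Q)\ge P_0(|x|\ge r)$ for every $k$.*

## 6 Conclusions and discussions

With a small noise and a sufficiently large order, approximate maximization of (1) is enough to learn any distribution. Apart from the cost of training the discriminators, the only feature of the target that affects the speed is its radial tail, and the algorithm attains the best speed that this tail permits.

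Our results concern the noisy scheme (2) and do not provide a well-posedness theory for the noiseless PDE. Like the corresponding results for diffusion models, they reduce generation to a learning problem, which may itself require many samples in high dimension. We have shown that the leading term $\mathcal T_Q$ and the growth of $\alpha$ are optimal. We do not know whether the powers of $d$ and $\delta$ in the number of steps and in the discriminator accuracy can be lowered.

## Appendix A. Notation for the proofs

We identify absolutely continuous measures with their densities, and $\|\cdot\|_p$ is the Lebesgue $L^p$ norm. The vectors $Z,Z'$ are standard Gaussian and independent of each other and of everything else. The density of $sZ$ is $N_s$.

The entropy is $H(\mu)=\int\mu\log\mu$. It is finite for bounded densities in $\mathcal P_2$, and hence for $P_k$ when $k\ge1$. We use the following consequence of the evolution variational inequality for the heat flow ([1], in the form of [11, Lemma 5]). If $\mu,\nu\in\mathcal P_2$, $H(\nu)<\infty$ and $t>0$, then

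$$
W_2^2(\mu*N_{\sqrt{2t}},\nu)\le W_2^2(\mu,\nu)+2t\big[H(\nu)-H(\mu*N_{\sqrt{2t}})\big].\tag{10}
$$

The analysis uses an auxiliary length $\sigma>0$, which plays no part in the algorithm. For a probability density $p$, let $\psi=\sqrt p$, and let $\hat\psi$ be its unitary Fourier transform. We measure the roughness of $p$ at scale $\sigma$ by

$$
\omega(p)^2=\int\min\{1,\sigma^2|\zeta|^2\}\,|\hat\psi(\zeta)|^2\,d\zeta,\qquad \kappa(p)=4\omega(p)+7\sqrt d\,\omega(p)^2 .
$$

By Plancherel's theorem,

$$
\int\operatorname{Var}\big[\psi(u+sZ)\big]\,du=\|\psi\|_2^2-\|\psi*N_s\|_2^2=\int\big(1-e^{-s^2|\zeta|^2}\big)|\hat\psi(\zeta)|^2\,d\zeta.\tag{11}
$$

## Appendix B. Additional lemmas for Proposition 4.2

The first lemma bounds the cost of smoothing in terms of the roughness.

**Lemma B.1.** *Let $X$ have density $p\in\mathcal P_2$. Write $\omega=\omega(p)$, $\kappa=\kappa(p)$, $p_s=p*N_s$ and $p_0=p$.*

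*(a) For $0<s\le2\sigma$, we have $s\|\nabla p_s\|_1\le\kappa$.*

*(b) For $0\le s\le s'\le2\sigma$, we have $W_1(p_s,p_{s'})\le(s'-s)\kappa$.*

*(c) Let $g$ be a Borel vector field with $|g|\le L$, and let $U=X+\sigma Z$. Then*

$$
\mathbb E\big|\mathbb E[g(X)\,|\,U]-(g*N_\sigma)(U)\big|^2\le8L^2\omega^2 .
$$

*Proof.* (a) Put $\Delta(u)=\psi(u+sZ)-\psi(u)$. Then

$$
s\nabla p_s(u)=\mathbb E[Z\,p(u+sZ)]=2\psi(u)\,\mathbb E[Z\Delta(u)]+\mathbb E[Z\Delta(u)^2].
$$

Plancherel's theorem gives $\|\Delta\|_2^2\le\int\min\{4,s^2(Z\cdot\zeta)^2\}|\hat\psi|^2$. Hence $\mathbb E\|\Delta\|_2^2\le4\omega^2$. Bessel's inequality gives $|\mathbb E[Z\Delta(u)]|^2\le\mathbb E[\Delta(u)^2]$, so the first term has $L^1$ norm at most $4\omega$. By the Cauchy–Schwarz inequality, the second has $L^1$ norm at most

$$
\mathbb E\big[|Z|\,\|\Delta\|_2^2\big]\le\sqrt d\int\min\{4,\sqrt3\,s^2|\zeta|^2\}|\hat\psi|^2\le7\sqrt d\,\omega^2 .
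$$

(b) For a $1$-Lipschitz function $\phi$, we have $\frac{d}{ds}\int\phi\,p_s=-s\int\nabla\phi\cdot\nabla p_s$. Apply (a) and Kantorovich duality.

(c) Fix $u$. Put $\Psi=\psi(u+\sigma Z)$ and $\Psi'=\psi(u+\sigma Z')$, so that $p_\sigma(u)=\mathbb E\Psi^2$. The difference to be estimated is

$$
D(u)=p_\sigma(u)^{-1}\,\mathbb E\big[g(u+\sigma Z)\,(\Psi^2-\mathbb E\Psi^2)\big].
$$

Moreover,

$$
\mathbb E|\Psi^2-\mathbb E\Psi^2|\le\mathbb E\big[|\Psi-\Psi'|\,(\Psi+\Psi')\big]\le\sqrt{8\,p_\sigma(u)\operatorname{Var}\Psi}.
$$

Thus $p_\sigma(u)|D(u)|^2\le8L^2\operatorname{Var}\Psi$. Integrate in $u$ and use (11). ∎

The second lemma shows that a bounded drift cannot keep the iterates rough.

**Lemma B.2.** *If $\sigma^2\ge2\beta h$, then for every $k\ge1$,*

$$
\omega(P_k)^2\le\frac{\sigma^2}{\beta h}\Big(2\big[H(P_k)-H(P_{k+1})\big]+\frac{L^2h}\beta\Big).
$$

*Proof.* Put $s=\sqrt{2\beta h}$ and $\psi=\sqrt{P_k}$. Let $\Gamma$ be the joint density of $(X_k,X_{k+1})$. Define two further probability densities by

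$$
\Gamma_0(x,x')=P_k(x)N_s(x'-x),\qquad\Gamma_1(x,x')=P_{k+1}(x')N_s(x'-x).
$$

Then

$$
\mathrm{KL}(\Gamma\|\Gamma_0)\le\frac{L^2h}{4\beta},\qquad \mathrm{KL}(\Gamma\|\Gamma_1)=\mathrm{KL}(\Gamma\|\Gamma_0)+H(P_k)-H(P_{k+1}).
$$

Since $\|\sqrt\Gamma-\sqrt{\Gamma_i}\|_2^2\le\mathrm{KL}(\Gamma\|\Gamma_i)$, it follows that

$$
\|\sqrt{\Gamma_0}-\sqrt{\Gamma_1}\|_2^2\le2\big[H(P_k)-H(P_{k+1})\big]+L^2h/\beta .
$$

The left side equals $\int\mathbb E\big(\psi(u+sZ)-\sqrt{P_{k+1}(u)}\big)^2du$, which is at least the quantity in (11). To conclude, use

$$
\min\{1,\sigma^2|\zeta|^2\}\le\frac{2\sigma^2}{s^2}\big(1-e^{-s^2|\zeta|^2}\big),
$$

which holds because $\sigma\ge s$. ∎

The third lemma constructs a direction of descent for $W_1$. Its cost in entropy is linear in $d$, whatever the destination measure is.

**Lemma B.3.** *Let $\mu\in\mathcal P_2$ be a smooth bounded density with $\nabla\mu\in L^1$. Let $\eta$ be a finitely supported probability measure, and let $0<\ell\le r/(2d)$. There are $\nu\in\mathcal P_2$ and $a\ge\mathsf d_r(\mu,\eta)$ such that*

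$$
W_1(\nu,\eta)\le W_1(\mu,\eta)-\ell a,\qquad W_2^2(\mu,\nu)\le\ell^2a,
$$

$$
H(\nu)\le H(\mu)+\frac{2d\ell}r,\qquad\|\nu-\mu\|_1\le\frac{2d\ell}r+4\ell\|\nabla\mu\|_1 .
$$

*Proof.* We first choose a $W_1$-optimal map $S$ from $\mu$ to $\eta$. If $d=1$, take the nondecreasing map.

If $d\ge2$, let $y_1,\dots,y_M$ be the atoms of $\eta$, and let $\phi$ be a Kantorovich potential. An optimal plan sends $x$ to an atom that minimizes $\phi(y_j)+|x-y_j|$. Ties occur only on a Lebesgue null set, because $|x-y_i|-|x-y_j|$ has a nonzero gradient off the line through $y_i$ and $y_j$. Hence the plan is induced by the map $S$ that equals $y_j$ on the open cell $V_j$ where $y_j$ is the unique minimizer. Each $V_j$ is star-shaped about $y_j$. Indeed, moving a distance $t$ toward $y_j$ lowers $|x-y_j|$ by $t$ and lowers every other distance by at most $t$.

For $0\le t\le\ell$, define

$$
\Phi_t(x)=x-t\,\frac{x-S(x)}{\max\{|x-S(x)|,\,r\}} .
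$$

If $d\ge2$, this map sends each cell into itself, and it acts there radially with the strictly increasing profile $s\mapsto s-t\min\{s/r,1\}$. If $d=1$, it is strictly increasing because $S$ is nondecreasing. In both cases $\Phi_t$ is injective off a null set and piecewise Lipschitz. Its Jacobian $j_t$ satisfies

$$
1\ge j_t\ge(1-\ell/r)^d\ge1-d\ell/r\ge\tfrac12 .
$$

Set $\nu=(\Phi_\ell)_\sharp\mu$ and $a=\int\min\{|x-S(x)|/r,1\}\,d\mu$. Each point moves the distance $\ell\min\{|x-S(x)|/r,1\}$ straight toward its destination. This gives the two Wasserstein bounds. The entropy bound follows from $H(\nu)=H(\mu)-\int\log j_\ell\,d\mu$.

Finally, a change of variables gives

$$
\tfrac12\|\nu-\mu\|_1=\int\big(\mu-j_\ell\,\mu\circ\Phi_\ell\big)_+\,dx
\le\frac{d\ell}r+\int_0^\ell\!\!\int|\nabla\mu|(\Phi_t(x))\,dx\,dt .
$$

The inner integral is at most $2\|\nabla\mu\|_1$, since $\Phi_t$ is injective and $j_t\ge\frac12$. ∎

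## Appendix C. Proof of Proposition 4.2

We show that the smoothed iterates follow an inexact subgradient method for a weakly convex functional. Over short time windows, we then compare them with the measures supplied by Lemma B.3.

**Step 1: Parameters and a priori bounds.** Continue (2) up to step $2K$, choosing discriminators with $\varepsilon_k\le L^2h$ for $k\ge K$. This does not change $P_0,\dots,P_K$. Put

$$
\theta=\sqrt{\frac{\sqrt d\,\bar\varepsilon+2dL^2h}\beta},\qquad\sigma=\frac{\theta\beta}{L\sqrt d},\qquad\chi=\frac{\beta d}{L^2T},\qquad n=\Big\lfloor\frac{\lambda\sigma}{8Lh}\Big\rfloor .
$$

The assumption $\mathcal R\le1/8$ gives $\theta\le\lambda/8$ and $\chi\le1/40$. The inequality $\theta^2\ge2dL^2h/\beta$ gives $\sigma^2\ge2\beta h$ and $\sigma/(Lh)\ge2/\theta$. Consequently,

$$
2\le n\le\chi K,\qquad L\sigma\sqrt d\le\beta,\qquad\frac{\bar\varepsilon+L^2h}{L\sigma}\le\theta.\tag{12}
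$$

Define weights, a window length and a displacement by

$$
w_i=\Big(1+\frac{2Lh}\sigma\Big)^{-(i+1)}\quad(0\le i<n),\qquad\tau=h\sum_{i<n}w_i,\qquad\ell=L\tau .
$$

Then $e^{-\lambda/4}\le w_i\le1$ and $\lambda\sigma/21\le\ell\le\sigma/8\le r/(2d)$.

Write $\mu_k=P_k*N_\sigma$, $\kappa_k=\kappa(P_k)$ and $F_k=F(P_k)$. For $1\le k\le2K$, the measures $P_k$ and $\mu_k$ have root second moments at most

$$
m+2LT+\sqrt{4\beta dT}+\sigma\sqrt d\le3LT.
$$

Each of them is also a convolution with $N_{\sqrt{2\beta h}}$. The Gaussian minimizes $H$ at a given second moment, and $H$ is convex. Hence all their entropies lie in one interval of length

$$
\Omega=\frac d2\log\frac{9L^2T^2}{2\beta hd}=\frac d2\log\frac{9K}{2\chi}.
$$

This length satisfies

$$
\frac{\beta\Omega}{L^2T}\le C\big(\chi\log(2K)+\sqrt\chi\big)\le C\mathcal R.\tag{13}
$$

Summing Lemma B.2 gives

$$
\frac1K\sum_{k=1}^{2K-1}\omega(P_k)^2\le\frac{2\sigma^2L^2}{\beta^2}\Big(1+\frac{\beta\Omega}{L^2T}\Big)\le\frac{C\theta^2}d .
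$$

By the Cauchy–Schwarz inequality,

$$
\frac1K\sum_{k=1}^{2K-1}\kappa_k\le\frac{C\theta}{\sqrt d}.\tag{14}
$$

**Step 2: One step of the algorithm.** For $\nu\in\mathcal P_2$ of finite entropy, let

$$
G(\nu)=F(\nu*N_\sigma)+\beta H(\nu).
$$

We claim that, for $1\le k<2K$,

$$
W_2^2(\mu_{k+1},\nu)\le\Big(1+\frac{2Lh}\sigma\Big)W_2^2(\mu_k,\nu)+2h\big[G(\nu)-F_k-\beta H(\mu_{k+1})+e_k\big],\tag{15}
$$

where $e_k=\varepsilon_k+L^2h+3L\sigma\kappa_k$.

Let $U=X_k+\sigma Z$ and $W=W_2(\mu_k,\nu)$. Let $V\sim\nu$ be optimally coupled with $U$, and conditionally independent of $X_k$ given $U$. Let $\mu'$ be the law of $U-h\nabla\gamma_k(X_k)$. Then $\mu_{k+1}=\mu'*N_{\sqrt{2\beta h}}$, and

$$
W_2^2(\mu',\nu)\le W^2+2h\,\mathbb E\big[\nabla\gamma_k(X_k)\cdot(V-U)\big]+L^2h^2 .
$$

The function $\tilde\gamma=\gamma_k*N_\sigma$ has Hessian $\sigma^{-1}\mathbb E[\nabla\gamma_k(\cdot+\sigma Z)\otimes Z]$, whose operator norm is at most $L/\sigma$. Condition on $U$, and then apply Lemma B.1(c), Taylor's formula and Young's inequality. This gives

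$$
\begin{aligned}
\mathbb E\big[\nabla\gamma_k(X_k)\cdot(V-U)\big]
&\le\mathbb E\big[\nabla\tilde\gamma(U)\cdot(V-U)\big]+\sqrt8\,L\,\omega(P_k)\,W\\
&\le\int\tilde\gamma\,d(\nu-\mu_k)+\frac L\sigma W^2+4L\sigma\,\omega(P_k)^2 .
\end{aligned}
$$

Since $\mu_k*N_\sigma=P_k*N_{\sqrt2\sigma}$, Lemma B.1(b) and the definition of $\varepsilon_k$ give

$$
\begin{aligned}
\int\tilde\gamma\,d(\nu-\mu_k)&\le J(\gamma_k;\nu*N_\sigma)-J(\gamma_k;P_k)+\sqrt2\,L\sigma\kappa_k\\
&\le F(\nu*N_\sigma)-F_k+\varepsilon_k+\sqrt2\,L\sigma\kappa_k .
\end{aligned}
$$

Now apply (10) to $\mu'$ with $t=\beta h$, and use $4\omega(P_k)^2\le\kappa_k$. This proves (15).

**Step 3: A competitor.** Fix $1\le k\le K$ and $\iota>0$. Choose a finitely supported $\eta'$ with $W_1(\eta',\eta_k)\le\iota$. Lemma B.3, applied to $(\mu_k,\eta',\ell)$, gives $\nu$ and $a$ with

$$
W_2^2(\mu_k,\nu)\le\ell^2a,\qquad a\ge\mathsf d_r(P_k,\eta_k)-\frac{\sigma\sqrt d+\iota}r.\tag{16}
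$$

Use $\eta_k$ as a competitor in (3) for $\nu$. Since $W_1(\mu_k,P_k)\le\sigma\kappa_k$, we obtain

$$
F(\nu)\le F_k+L\sigma\kappa_k-L\ell a+2L\iota .
$$

Every $1$-Lipschitz function $\phi$ satisfies $\|\phi*N_\sigma-\phi\|_\infty\le\sigma\sqrt d$. Therefore, by Lemmas B.1 and B.3,

$$
\begin{aligned}
W_1(\nu*N_\sigma,\nu)&\le W_1(\mu_k*N_\sigma,\mu_k)+\sigma\sqrt d\,\|\nu-\mu_k\|_1\\
&\le\sigma\kappa_k+\sigma\sqrt d\,\frac{2d\ell}r+4\ell\sqrt d\,\kappa_k .
\end{aligned}
$$

Combine these bounds with the entropy estimate of Lemma B.3 and with $L\sigma\sqrt d\le\beta$. The result is

$$
G(\nu)\le F_k+\beta H(\mu_k)-L\ell a+e_k'+2L\iota,\tag{17}
$$

where $e_k'=2L\sigma\kappa_k+4L\ell\sqrt d\,\kappa_k+4\beta d\ell/r$.

**Step 4: One window.** Keep this $\nu$ fixed. Multiply (15) at step $k+i$ by $w_i$, and sum over $0\le i<n$. The Wasserstein terms telescope, and we get

$$
0\le W_2^2(\mu_k,\nu)+2h\sum_{i<n}w_i\big[G(\nu)-F_{k+i}-\beta H(\mu_{k+i+1})+e_{k+i}\big].
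$$

Insert (16) and (17). The terms that contain $a$ add up to $\ell^2a-2\tau L\ell a=-\ell^2a$. Letting $\iota\to0$ gives

$$
\ell^2\Big(\mathsf d_r(P_k,\eta_k)-\frac{\sigma\sqrt d}r\Big)\le2h\sum_{i<n}w_i\Big[F_k-F_{k+i}+\beta\big(H(\mu_k)-H(\mu_{k+i+1})\big)+e_{k+i}+e_k'\Big].\tag{18}
$$

**Step 5: Summation.** In at most $n$ steps, the law of a particle moves by at most $Lnh+\sqrt{2\beta dnh}$ in $W_1$. By (12), this is at most $CLT\mathcal R$. Hence, for $i<n$,

$$
\sum_{k=1}^K(F_k-F_{k+i})=\sum_{j=1}^i(F_j-F_{K+j})\le i\,\big(F_0-F_K+CL^2T\mathcal R\big).
$$

The entropy terms telescope in the same way:

$$
\sum_{k=1}^K\big(H(\mu_k)-H(\mu_{k+i+1})\big)\le(i+1)\,\Omega .
$$

Set $c=2h^2\tau^{-2}\sum_{i<n}i\,w_i$. The bounds on the weights give

$$
\tfrac14\le e^{-1/4}\,\tfrac{n-1}n\le c\le e^{\lambda/2}\le1+\lambda .
$$

Sum (18) over $1\le k\le K$ and divide by $K\ell^2$. Using (13) and $\sigma\sqrt d/r\le\mathcal R$, we find

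$$
\frac1K\sum_{k=1}^K\mathsf d_r(P_k,\eta_k)\le c\,\frac{F_0-F_K}{L^2T}+C\mathcal R+\frac2{L\ell K}\sum_{k=1}^{2K-1}(e_k+e_k').
$$

Finally, by (12), (14) and $\ell\ge\lambda\sigma/21$, the last term is at most

$$
C\Big(\frac{\bar\varepsilon+L^2h}{\lambda L\sigma}+\frac{\theta}{\lambda\sqrt d}+\theta+\frac{\beta d}{Lr}\Big)\le C\Big(\frac\theta\lambda+\frac{\beta d}{Lr}\Big)\le C\mathcal R .
$$

This proves (7). ∎

## Appendix D. Proofs of results in Section 5

*Proof of Proposition 5.1.* Since $t\le\frac13$, we have $\log\frac{1+t}{1-t}\le3t\le b_\alpha(LR)$. For $\alpha>1$, this implies

$$
f_\alpha'(1+t)-f_\alpha'(1-t)\le\frac{e^{3(\alpha-1)t}-1}{\alpha-1}\le LR .
$$

For $\alpha=1$, the same difference is at most $3t\le LR$. At every step, use the discriminator

$$
\gamma(x)=\min_\pm\big\{f_\alpha'(1\pm t)+L|x\mp R|\big\}.
$$

Within distance $R/2$ of either atom, the minimum is attained by the cone centered at that atom. In particular, $\gamma(\pm R)=f_\alpha'(1\pm t)$, and so $J(\gamma;P_0)=D_\alpha(P_0\|Q)$.

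Let $Y_k=X_k-X_0$, and let $\varsigma$ be the first $k$ with $|Y_k|\ge R/2$. Before $\varsigma$, the drift is $-L\operatorname{sgn}Y_k$. Put $v=L/\beta$ and $a=L^2h/\beta\le1$. On $\{k<\varsigma,\ Y_k\ne0\}$,

$$
\mathbb E\big[\cosh(vY_{k+1})\,\big|\,X_0,\dots,X_k\big]=e^a\cosh(v|Y_k|-a)\le\cosh(vY_k)+4 .
$$

The same upper bound holds when $Y_k=0$. Hence $\mathbb E\cosh(vY_{K\wedge\varsigma})\le1+4K$, and Markov's inequality gives $\Pr(\varsigma\le K)\le p$.

Thus $P_k$ has mass at least $(1+t)/2-p$ within distance $R/2$ of the point $R$. Every coupling with $Q$ sends at least $t/2-p$ of this mass to $-R$. This proves the lower bound on $\mathsf d_r$.

For the excess risk, (3) gives $F(P_k)\le D_\alpha(P_0\|Q)+L\,\mathbb E|Y_k|$. Therefore

$$
\varepsilon_k\le\mathbb E\big[L|Y_k|-\gamma(X_k)+\gamma(X_0)\big]\le2L\,\mathbb E\big[|Y_k|\,\mathbf 1_{\varsigma\le K}\big].
$$

Since $(\mathbb E Y_k^2)^{1/2}\le LT+\sqrt{2\beta T}$, the Cauchy–Schwarz inequality completes the proof. ∎

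*Proof of Proposition 5.2.* For $Q=\delta_0$, formula (3) gives $F(P)=L\,\mathbb E_P|X|$. Choose a $C^1$ function $\varphi$ on $[0,\infty)$ such that

$$
\varphi(0)=0,\qquad0\le\varphi'\le1,\qquad\varphi'=0\text{ on }[r,r+Lh],\qquad\varphi(s)\ge s-2Lh .
$$

At every step, use $\gamma(x)=f_\alpha'(1)+L\varphi(|x|)$. Since $f_\alpha^*(f_\alpha'(1))=f_\alpha'(1)$, we have $J(\gamma;P)=L\,\mathbb E_P\,\varphi(|X|)$. Hence $\varepsilon_k\le2L^2h$.

A particle moves at most $Lh$ in one step, and it does not move at all in the shell $r\le|x|\le r+Lh$. Thus $|X_0|\ge r$ implies $|X_k|\ge r$ for every $k$. ∎
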